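# Sampling Lower Bounds for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm holds the average of all constant rebalanced portfolios, weighted by their performance so far. Kalai and Vempala implemented it in polynomial time by averaging random portfolios from this weighted distribution. Over $T$ days, their analysis asks for about $T^3$ samples a day. We study how many are needed to nearly match the Universal algorithm's wealth when the samples are exact. For fixed accuracy and confidence, $O(T)$ samples a day suffice on every market fixed in advance. For every $\delta>0$, we construct a market with only $O(\log T)$ stocks on which $T^{1-\delta}$ are necessary. With $o(\log T)$ stocks, $T^{o(1)}$ suffice. Reusing samples, on any schedule chosen independently of them, still requires $T^{2-\delta}$ samples in total. If the market sees each portfolio before setting that day's prices, the exponent of the daily sample size rises from 1 to 2. The lower bounds are unconditional, and concern these sampling methods rather than all algorithms.

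## 1. Introduction

An investor following a constant rebalanced portfolio (CRP) fixes the fraction of wealth to be held in each of $n$ stocks, and trades back to those fractions every day. Cover's UNIVERSAL algorithm [4] spreads its money over all CRPs. After $T$ days it has at least $(T+1)^{-(n-1)}$ times the wealth of the best one [5]. Its portfolio after day $t$ is the mean of a distribution $\rho_t$ that weights each CRP by its performance so far.

Blum and Kalai [1] approximated this mean with portfolios drawn once from the uniform distribution, which can take exponentially many draws. Kalai and Vempala [9] instead use a random walk to draw $m$ portfolios from $\rho_t$ every day, and hold their average. They prove that

$$m = 64\,T^2(n+T)\log(nT/\eta)/\epsilon^2$$

samples earn at least $1-\epsilon$ times the wealth of UNIVERSAL with probability $1-\eta$. A better walk makes each sample cheaper. We ask how far the number of samples can be reduced.

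A simple example suggests that it can be reduced a great deal. Suppose that on each day one stock keeps its value and the others pay nothing. Then $\rho_t$ is a Dirichlet distribution. On the day of a stock's $k$th win, the return of a random portfolio has relative variance less than $1/k$. These variances add up to $O(n\log T)$, and it follows from Theorem 8 below that $O(n\log T)$ samples a day suffice for fixed $\epsilon$ and $\eta$. Since the regret of UNIVERSAL is $O(n\log T)$ on every market, one might expect the same of the number of samples.

Our main contribution is an example showing otherwise. For every $\delta>0$ there is a market with $O(\log T)$ stocks on which $\rho_t$ passes through $T^{1-\delta}$ almost disjoint distributions. From it we obtain the following bounds, for exact samples and fixed $\epsilon$ and $\eta$.

| Setting | Always sufficient | Necessary in the worst case |
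|---|---|---|
| Fixed market, samples per day | $O(T)$ | $T^{1-\delta}$ |
| Fixed market, total samples with scheduled reuse | $O(T^2)$ | $T^{2-\delta}$ |
| Market that sees the portfolio, samples per day | $O(T^2\log(nT))$ | $T^{2-\delta}$ |

On the same market, holding a single draw from $\rho_t$ each day (Thompson sampling) has expected regret at least $T^{1-\delta}$ in log wealth. Holding the mean of $\rho_t$ has regret $O(\log^2T)$. We also show that no such example exists with $o(\log T)$ stocks.

The closest earlier construction is due to Zimmert, Agarwal and Kale [12]. They showed that follow-the-regularized-leader with the logarithmic barrier can have regret exponential in $n$, and the idea of steering an algorithm past exponentially many faces of the simplex is theirs. For sharp exponents we need a tour that spends only $T^\delta$ days per stop on average, together with control of the whole distribution $\rho_t$ between stops. We know of no earlier lower bound polynomial in $T$ for sampling from $\rho_t$ with few stocks.

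Chatterjee and Diaconis [3] determine the sample size for a single step of importance sampling. Narayanan and Rakhlin [11] study random walks that follow a changing log-concave distribution. Other portfolio algorithms attain regret $O(n\log T)$ without sampling [7, 8]. That guarantee differs from earning $1-\epsilon$ of the wealth of UNIVERSAL, and our lower bounds do not apply to those algorithms.

## 2. Notation and Definitions

A market is a sequence of nonzero vectors $x_1,\dots,x_T\in\mathbb R^n_+$, where $x_t^j$ is the price relative of stock $j$ on day $t$. A day is *neutral* if all its price relatives are 1. Let $\Delta$ be the simplex of portfolios and $\mu$ the uniform distribution on it. Logarithms are natural. Define

$$P_t(b)=\prod_{\tau=1}^t b\cdot x_\tau,\qquad d\rho_t=\frac{P_t\,d\mu}{\int P_t\,d\mu},\qquad u_t=\mathrm E_{b\sim\rho_t}[b].$$

Neutral days leave $\rho_t$ unchanged. UNIVERSAL holds $u_{t-1}$ on day $t$. Its wealth after $t$ days is $\int P_t\,d\mu$, and by [5],

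$$\int P_t\,d\mu\ \ge\ (t+1)^{-(n-1)}\max_\Delta P_t. \tag{1}$$

The return of a random portfolio $b\sim\rho_{t-1}$, relative to that of UNIVERSAL, is

$$Y_t=\frac{b\cdot x_t}{u_{t-1}\cdot x_t}=\frac{d\rho_t}{d\rho_{t-1}}(b).$$

It has mean 1. We write $v_t$ for its variance and put $V=\sum_{t=1}^T v_t$.

To compare the distributions on two days we use their affinity and their Hellinger distance,

$$\alpha(s,t)=\int\sqrt{\frac{d\rho_s}{d\mu}\,\frac{d\rho_t}{d\mu}}\;d\mu,\qquad d(s,t)=\sqrt{1-\alpha(s,t)}.$$

The distance $d$ obeys the triangle inequality. Since $|\sqrt y-1|\le|y-1|$,

$$2\,d(t-1,t)^2=\mathrm E\big[(\sqrt{Y_t}-1)^2\big]\le v_t. \tag{2}$$

Finally, let $\varphi(r)=r-1-\log r$, which is nonnegative.

## 3. Sampling algorithms

The first algorithm is R-UNIVERSAL of [9], with its random walk replaced by a perfect sampler.

**Definition 1 (SAMPLE).** *On each day $t$, SAMPLE$(m)$ draws $m$ new independent portfolios from $\rho_{t-1}$ and holds their average.*

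It seems wasteful to discard the samples every day, so we also allow them to be kept.

**Definition 2 (REUSE).** *A schedule consists of times $0=s_0<\dots<s_R=T$ and positive integers $m_1,\dots,m_R$. After day $s_{r-1}$, REUSE draws $m_r$ new independent portfolios from $\rho_{s_{r-1}}$. It divides its wealth equally among these CRPs and makes no transfers among them until the end of day $s_r$. The schedule may depend on the entire market, but not on the samples.*

The algorithm of [1] is the schedule with $R=1$, and SAMPLE is a schedule with $R=T$.

Let $Z$ be the final wealth of the algorithm divided by that of UNIVERSAL. The algorithm *succeeds* if $\Pr[Z\ge1-\epsilon]\ge1-\eta$. Throughout, $0<\epsilon\le1/2$ and $0<\eta\le1/4$. Markets are fixed in advance unless called *reactive*. A reactive market chooses $x_t$ after seeing the algorithm's portfolio for day $t$.

On a fixed market, exactness of the samples is only a convenience. Suppose each draw of an approximate sampler can be coupled to an exact draw so that, with probability $1-\zeta$, all coordinates agree to within a factor $1\pm\zeta$. Then $Z$ changes by a factor between $(1-\zeta)^T$ and $(1+\zeta)^T$, except with probability $\zeta$ times the number of draws.

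## 4. Analysis

We prove the following three theorems. In the lower bounds, $\delta\in(0,1)$ is arbitrary, $A$ is a constant depending only on $\delta$, and $T$ is sufficiently large in terms of $\delta$.

**Theorem 3.** *(a) There is an absolute constant $A_0$ such that SAMPLE$(m)$ succeeds on every market whenever $m\ge A_0T\log(1/\eta)/\epsilon^2$.*

*(b) For every $n\ge A\log T$ there is a market on which, for all $\epsilon$ and all $\eta\ge2^{-\sqrt T}$, success requires*

$$m\ge T^{1-\delta}\log(1/\eta)/\epsilon^2.$$

*On this market, $\mathrm E[\log Z]\le-T^{1-\delta}/m$ for every $m$.*

**Theorem 4.** *For every $n\ge A\log T$ there is a market on which REUSE, under any schedule with $\sum_rm_r\le T^{2-\delta}$, has $Z<1/T$ with probability at least $1-T^{-1/2}$.*

**Theorem 5.** *(a) SAMPLE$(m)$ succeeds on every reactive market whenever $m\ge4T^2\log(nT/\eta)/\epsilon^2$.*

*(b) For every $n\ge A\log T$ and $m\le T^{2-\delta}/\epsilon^2$, there is a reactive market on which SAMPLE$(m)$ has $Z<1-\epsilon$ with probability at least $1-e^{-T/32}$.*

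### 4.1 Overview

All three lower bounds come from one example, which is built in Section 5.

**Theorem 6.** *For every $\delta\in(0,1)$ there is a constant $A$ such that the following holds for all sufficiently large $T$ and all $n\ge A\log T$. There is a market with $n$ stocks and $T$ days, containing $L\ge T^{1-\delta}$ disjoint blocks of consecutive days, such that*

$$\alpha(s,t)\le T^{-2}\quad\text{whenever the days } s+1,\dots,t \text{ include a whole block.}$$

Apply (2) and the triangle inequality within each block, and then the Cauchy–Schwarz inequality. On this market we get

$$\sum_t\sqrt{v_t}\ \ge\ L,\qquad V\ge L^2/T. \tag{3}$$

Section 4.3 shows that $V$ determines the sample size on a fixed market. Section 4.4 uses the full strength of Theorem 6 to show that reused samples cannot survive a block. Section 4.5 shows that a reactive market can make the losses add up like $\sum_t\sqrt{v_t}$.

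### 4.2 Summary of facts about log-concave distributions

The density of $\rho_t$ is log-concave [9, Lemma 9]. We count constants as log-concave random variables. The first three facts below are in [10, Section 5], and the fourth is in [2].

- **(F1)** Affine images and independent sums of log-concave random vectors are log-concave.
- **(F2)** A real log-concave $W$ with variance $\sigma^2>0$ has density at most $1/\sigma$, and $\Pr[W\le\mathrm EW]\ge1/e$.
- **(F3)** A nonnegative log-concave $W$ has $\mathrm E[W^2]\le2(\mathrm EW)^2$.
- **(F4)** If $W$ has a log-concave density $f$ on $\mathbb R^k$, then $\mathrm E[\log f(W)]\ge\log\sup f-k$.

By (F1) and (F3), $v_t\le1$, and so $V\le T$.

**Lemma 7.** *Let $W$ be a real log-concave variable with variance $\sigma^2$.*

*(a) $\Pr[W\le\mathrm EW-\sigma/10]>1/4$.*

*(b) If $W\ge0$ and $\mathrm EW=1$, then $\mathrm E[\log W]\le-\sigma^2/800$ and $\mathrm E[W^{-1/2}]\le1+800\sigma^2$.*

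**Proof.** We may assume $\sigma>0$. By (F2), the probability in (a) is at least $1/e-1/10>1/4$.

For (b), note that $-\mathrm E[\log W]=\mathrm E[\varphi(W)]$ and that $\varphi(w)\ge(1-w)^2/2$ for $w\le1$. The first inequality therefore follows from (a).

By Taylor's theorem, $w^{-1/2}\le1-(w-1)/2+3(w-1)^2$ for $w\ge1/2$. The right side is positive for all $w$. Hence, if $f$ is the density of $W$,

$$\mathrm E[W^{-1/2}]\le1+3\sigma^2+\sqrt2\,\sup_{w\le1/2}f(w).$$

It is enough to bound the supremum by $512\sigma^2$. For $\sigma\ge1/8$ this follows from (F2). For $\sigma<1/8$, Chebyshev's inequality gives $\Pr[|W-1|\ge1/4]\le16\sigma^2<1/4$. So $f\le64\sigma^2<1$ at some point of $[1/2,3/4]$, while $f>1$ at some point of $(3/4,5/4)$. Since $f$ is unimodal, $f\le64\sigma^2$ on $[0,1/2]$. □

### 4.3 The variance determines the number of samples

**Theorem 8.** *On every market, SAMPLE$(m)$ has the following properties.*

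*(a) It succeeds if $m\ge115200\,(V+1)\log(1/\eta)/\epsilon^2$.*

*(b) If it succeeds and $\eta\ge2^{-V}$, then $m\ge V\log(1/\eta)/(2400\,\epsilon^2)$.*

*(c) $\mathrm E[\log Z]\le-V/(800m)$.*

**Proof.** We have $Z=\prod_t\bar Y_t$, where $\bar Y_t$ is the average of $m$ independent copies of $Y_t$. The $\bar Y_t$ are independent and log-concave, with mean 1 and variance $v_t/m$. Part (c) follows from Lemma 7(b).

For (a), let $\ell=\lceil8\log(1/\eta)/\epsilon\rceil$. Then $m\ge12800(V+1)\ell/\epsilon$. Divide the samples of day $t$ into $\ell$ groups, with sizes $k_i$ between $m/(2\ell)$ and $2m/\ell$, and let $W_i$ be the average of group $i$. The inequality of arithmetic and geometric means gives

$$\bar Y_t^{-\ell/4}\le\prod_{i=1}^\ell W_i^{-\ell k_i/(4m)}.$$

Each exponent lies in $[-1/2,0]$. By Jensen's inequality and Lemma 7(b), the $i$th factor has expectation at most $1+800v_t/k_i$. Multiplying over groups and days,

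$$\mathrm E[Z^{-\ell/4}]\le\exp(1600V\ell^2/m)\le e^{\epsilon\ell/8}.$$

Markov's inequality now gives $\Pr[Z<1-\epsilon]\le e^{-\epsilon\ell/4}e^{\epsilon\ell/8}\le\eta$.

For (b), let $r=\lfloor\log_4(1/\eta)\rfloor$, so that $\log(1/\eta)/3\le r\le V/2$. Since $v_t\le1\le V/(2r)$, the days can be divided greedily into $r$ groups, each with $\sum v_t\ge V/(2r)$. The sum of $\bar Y_t-1$ over a group is log-concave, with mean 0 and variance at least $V/(2rm)$. Apply Lemma 7(a) to these $r$ independent sums. With probability greater than $4^{-r}\ge\eta$,

$$\log Z\le\sum_t(\bar Y_t-1)\le-\sqrt{\frac{rV}{200m}}.$$

Since $\log(1-\epsilon)\ge-2\epsilon$, success requires $m\ge rV/(800\epsilon^2)$. □

**Proof (of Theorem 3).** Part (a) follows from Theorem 8(a) and $V\le T$. For (b), use Theorem 6 with $\delta/4$ in place of $\delta$. By (3), $V\ge T^{1-\delta/2}\ge\sqrt T$. Now apply Theorem 8(b) and (c), absorbing the constants for large $T$. □

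### 4.4 Reusing samples

The return of a CRP over several days need not be a log-concave random variable. We therefore use a bound that holds for every distribution.

**Lemma 9.** *Let $Y\ge0$ have mean 1, let $\alpha=\mathrm E\sqrt Y$, and let $W$ be the average of $m$ independent copies of $Y$. Then*

$$\mathrm E\sqrt W\le\min\Big\{\sqrt m\,\alpha,\ \ 1-\frac{1-\alpha}{60m}\Big\}.$$

**Proof.** The first bound holds because the square root is subadditive.

For the second, let $X=Y-1$ and $G(a)=\mathrm E[e^{-aX}]\ge1$. The identity $\sqrt w=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-zw})z^{-3/2}dz$ gives

$$1-\mathrm E\sqrt W=\frac1{2\sqrt\pi}\int_0^\infty e^{-z}\big(G(z/m)^m-1\big)z^{-3/2}\,dz.$$

For all real $w$ we have $e^{-w}-1+w\ge\min(w^2,|w|)/e$. Also $\min(X^2,|X|)\ge(\sqrt Y-1)^2$, which has expectation $2(1-\alpha)$. Since $\mathrm EX=0$, it follows for $z\ge1$ that

$$G(z/m)^m-1\ \ge\ m\big(G(z/m)-1\big)\ \ge\ \frac{2(1-\alpha)}{em}.$$

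Keep only the range $1\le z\le2$ of the integral. The resulting constant is at least

$$\frac1{2\sqrt\pi}\cdot2^{-3/2}(e^{-1}-e^{-2})\cdot\frac2e>\frac1{60}.\qquad\square$$

**Proof (of Theorem 4).** Use Theorem 6 with $\delta/4$. We have $Z=\prod_rZ_r$, where the $Z_r$ are independent and $Z_r$ is the average of $d\rho_{s_r}/d\rho_{s_{r-1}}$ over $m_r$ draws from $\rho_{s_{r-1}}$. Lemma 9 applies to $Z_r$ with $\alpha=\alpha(s_{r-1},s_r)$. We show that $\mathrm E\sqrt Z\le1/T$. The theorem then follows from Markov's inequality.

Suppose some period $(s_{r-1},s_r]$ includes a whole block. Then $\mathrm E\sqrt{Z_r}\le\sqrt{m_r}\,T^{-2}\le1/T$, and all the other factors of $\mathrm E\sqrt Z$ are at most 1.

Otherwise, every block is split by some time $s_r$. Choose one such time in each odd-numbered block. Two successive chosen times have a whole block between them, so their distributions are at distance at least $0.9$. By the triangle inequality,

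$$\sum_rd(s_{r-1},s_r)\ge0.9\,(L/2-1)\ge L/3.$$

Lemma 9 and the Cauchy–Schwarz inequality give

$$\mathrm E\sqrt Z\le\exp\Big(-\sum_r\frac{d(s_{r-1},s_r)^2}{60m_r}\Big)\le\exp\Big(-\frac{L^2}{540\sum_rm_r}\Big)\le e^{-T^{\delta/2}/540}.$$

This is at most $1/T$ for large $T$. □

### 4.5 Reactive markets

**Proof (of Theorem 5).** For (a) we follow the coordinate-by-coordinate argument of [9], with a better tail bound. Condition on the past, and let $W=b^j/u_t^j$ for $b\sim\rho_t$. By (F3), for $\lambda\ge0$,

$$\mathrm E[e^{-\lambda W}]\le1-\lambda+\lambda^2\le e^{-\lambda+\lambda^2}.$$

Take $\lambda=\epsilon/(2T)$. The average of $m$ copies of $W$ is then below $1-\epsilon/T$ with probability at most $\exp(-m\epsilon^2/(4T^2))\le\eta/(nT)$. If this happens for no stock and no day, then $Z\ge(1-\epsilon/T)^T\ge1-\epsilon$.

For (b), take the market of Theorem 6 with $\lfloor T/8\rfloor$ days and parameter $\delta/4$, and use it as a script. Let $x$ be the next unplayed day of the script, and let $v$ be its variance. Let $a$ and $u$ be the current portfolios of SAMPLE and UNIVERSAL. The reactive market plays $x$ if

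$$\frac{a\cdot x}{u\cdot x}\le1-\frac1{10}\sqrt{\frac vm}.$$

Otherwise, or if the script is finished, it plays a neutral day.

By Lemma 7(a), each attempt advances the script with conditional probability at least $1/4$. By Hoeffding's inequality, the script is finished within $T$ days except with probability $e^{-T/32}$. When it is finished, (3) gives

$$Z\le\exp\big(-L/(10\sqrt m)\big).$$

Since $L\ge\lfloor T/8\rfloor^{1-\delta/4}$ and $\sqrt m\le T^{1-\delta/2}/\epsilon$, this is at most $e^{-2\epsilon}<1-\epsilon$ for large $T$. □

## 5. The market

In this section we prove Theorem 6. The plan is to play a smaller market $B$ times on the same stocks, making UNIVERSAL forget each copy before the next begins.

To make it forget a copy, we add a stock that pays a little on every day of that copy, and afterwards let this stock win for a while. Good portfolios then hold so much of it that the old stocks hardly affect their returns on those days. Each added stock also pays during all earlier copies, so the influence of a copy that is $i$ steps old falls like $1/i$. The sum of these influences is logarithmic in $B$, and forgetting costs only a factor $O(\log B)$ in time.

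### 5.1 Construction

Fix integers $B\ge2$ and $N\ge1$, and set

$$H=\sum_{i=1}^B\frac1i,\qquad C=\lceil4000H\rceil,\qquad q=\frac{4H}C\le\frac1{1000}.$$

The stocks of *level* $k$ are named $(k,1),\dots,(k,B)$. For a day $x$, let $\bar x^{\,k}$ be the average price relative of these $B$ stocks. We define a market $\mathcal M_k$ on the stocks of levels $1,\dots,k$, and write $T_k$ for its length.

The market $\mathcal M_1$ consists of $B$ blocks of $N_1=N$ days each. In block $i$, stock $(1,i)$ has price relative 1 and the others have 0.

For $k\ge2$, the market $\mathcal M_k$ does the following for $i=1,\dots,B$:

1. Play a copy of $\mathcal M_{k-1}$. On a day $x$ of this copy, stock $(k,i')$ has price relative $\bar x^{\,k-1}/4$ if $i'\ge i$, and 0 if $i'<i$.
2. Play a block of $N_k=CT_{k-1}$ days on which stock $(k,i)$ has price relative 1 and all other stocks of $\mathcal M_k$ have 0. This is a block of level $k$.

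Thus $T_k=BN\,(B(C+1))^{k-1}$. All price relatives lie in $[0,1]$, and $\bar x^{\,k}>0$ on every day of $\mathcal M_k$. The market $\mathcal M_D$ has $BD$ stocks. It is divided into at least $B^D$ blocks, each consisting of at least $N$ identical days.

Our first lemma says that, over the whole of $\mathcal M_k$, low levels pay little compared with the top level.

**Lemma 10.** *For a stock $j$ of level $h\le k$, let $c_k(j)=\sum_x x^j/\bar x^{\,k}$, summed over the days of $\mathcal M_k$. Then $c_k(j)\le2q^{k-h}T_k$.*

**Proof.** Suppose $h=k$. The block of stock $j$ contributes $BN_k\le T_k$. If $k\ge2$, each day of copy $i$ contributes at most $B/(B-i+1)$, for a total of at most $BHT_{k-1}\le T_k$.

Suppose $h<k$. Only the copies contribute, and in copy $i$ we have $\bar x^{\,k}=\bar x^{\,k-1}(B-i+1)/(4B)$. Hence $c_k(j)=4BH\,c_{k-1}(j)$. Since $4BH\,T_{k-1}\le qT_k$, the claim follows by induction. □

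### 5.2 The best portfolio at each time

In this subsection the market is $\mathcal M_D$. Fix a time $s\ge1$, and let $y$ maximize

$$\sum_{\tau\le s}\log(y\cdot x_\tau)-\sum_jy^j$$

over nonnegative vectors. A maximizer exists, and it has $y\cdot x_\tau>0$ for all $\tau\le s$. Define the *pull* of a day $\tau\le s$ on stock $j$ to be $x_\tau^j/(y\cdot x_\tau)$. Let $g^j$ be the total pull on $j$ of the days played so far. The optimality conditions are

$$g^j\le1\ \text{ for all }j,\qquad y^j=0\ \text{ whenever }g^j<1. \tag{4}$$

Consequently $\sum_jy^j=\sum_jg^jy^j=s$, so $y/s$ is a portfolio.

For $b\in\Delta$, put $r_\tau=s\,b\cdot x_\tau/(y\cdot x_\tau)$. Then $\sum_{\tau\le s}r_\tau=s\sum_jg^jb^j$, and therefore

$$\Phi_s(b):=\log\frac{P_s(y/s)}{P_s(b)}=\sum_{\tau\le s}\varphi(r_\tau)+s\sum_j(1-g^j)b^j. \tag{5}$$

Every term on the right is nonnegative, with $\varphi(0)=\infty$. So $y/s$ is a best CRP at time $s$, and $\Phi_s(b)$ is the amount by which $b$ falls short of it.

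The *next block* at time $s$ is the first block of which less than one percent has been played. The main step is to show that the other days give little support to the stocks that pay during the next block.

**Lemma 11.** *Let $\beta$ be the next block at time $s$, and let $j$ be a stock with positive price relative in $\beta$. The played days outside $\beta$ have total pull at most $1/2$ on $j$.*

**Proof.** Let $h$ be the level of $\beta$. For $h\le k\le D$, let $I_k$ be the copy of $\mathcal M_k$ containing $\beta$, so that $I_D$ is the whole market. Let $i_k\in\{1,\dots,B\}$ be the stage of $I_k$ in which $\beta$ occurs, and put

$$U_k=\{(k,i):i\ge i_k\}.$$

Above level $k$, the days of $I_k$ pay only on $U_{k+1},\dots,U_D$. The block $\beta$ pays only on $U_h,\dots,U_D$.

The played days of $I_k$ fall into four classes:

- the *earlier copies* of $\mathcal M_{k-1}$, numbered $i<i_k$;
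- the *earlier blocks* of level $k$, numbered $i<i_k$;
- the *current copy* of $\mathcal M_{k-1}$, numbered $i_k$;
- the block $\beta$ itself, if $k=h$.

There are no copies when $k=1$. When $k>h$, the current copy is $I_{k-1}$.

We prove the following for $k=D,D-1,\dots,h$ in turn.

- **(i)** The earlier copies in $I_k$ have total pull at most $200q^{k-\ell}$ on any stock of level $\ell<k$.
- **(ii)** The total pull on any stock of $U_k$ is at most $1/2$, where the days of $\beta$ are left out if $k=h$.

The lemma follows from (ii).

Assume both statements at all levels above $k$. By (ii) and (4), $y$ vanishes on $U_{k+1},\dots,U_D$. So a day $x$ of earlier block $i$ in $I_k$ has $y\cdot x=y^{(k,i)}$. At least $N_k/100$ such days have been played, and $g^{(k,i)}\le1$. Hence

$$y^{(k,i)}\ge N_k/100\qquad\text{for all }i<i_k.$$

A day $x$ of earlier copy $i$ pays $\bar x^{\,k-1}/4$ on each of $(k,i),\dots,(k,i_k-1)$. For such a day,

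$$y\cdot x\ \ge\ (i_k-i)\,\bar x^{\,k-1}\,CT_{k-1}/400. \tag{6}$$

By (6) and Lemma 10, the pull of the earlier copies on a stock $j$ of level $\ell<k$ is at most

$$\sum_{i<i_k}\frac{400\,c_{k-1}(j)}{(i_k-i)\,CT_{k-1}}\le\frac{800H}C\,q^{k-1-\ell}=200q^{k-\ell}.$$

This proves (i).

For (ii), take $j\in U_k$ and add up the sources of pull.

- A played day outside $I_k$ lies in an earlier copy or an earlier block of some $I_{k'}$ with $k'>k$. Those blocks pay nothing on $j$. By (i), those copies contribute at most $200q/(1-q)$ in all.
- The earlier blocks of $I_k$ pay nothing on $j$.
- On the earlier copies in $I_k$ we have $x^j=\bar x^{\,k-1}/4$. By (6), they contribute at most $100H/C=25q$.
- On the current copy we also have $x^j=\bar x^{\,k-1}/4$. Its pull on $j$ is thus a quarter of its average pull on the stocks of level $k-1$. By (4), this is at most $1/4$.

The total is at most $200q/(1-q)+25q+1/4<1/2$. □

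It follows that no portfolio can be close to the best both before and after a block, provided the two times are comparable.

**Lemma 12.** *Suppose that days $s+1,\dots,t$ of $\mathcal M_D$ include a whole block and that $t\le3s$. Then $\Phi_s(b)+\Phi_t(b)\ge N/40$ for every portfolio $b$.*

**Proof.** The next block $\beta$ at time $s$ exists and is complete by time $t$. Let $x$ be its vector of price relatives and $N'\ge N$ its length. One coordinate of $x$ equals 1. So by (4), at any time, the maximizer $y$ for that time has $y\cdot x$ at least the number of played days of $\beta$.

First suppose $t\,b\cdot x\le N'/2$. In (5) at time $t$, each day of $\beta$ then has $r_\tau\le1/2$. Hence $\Phi_t(b)\ge N'\varphi(1/2)>N'/6$.

Otherwise $w:=s\,b\cdot x>N'/6$, and we work at time $s$. Let $p<N'/100$ be the number of played days of $\beta$, and let $\tilde g^j$ be the pull on $j$ of the other played days. We have $\tilde g^j\le1$ for all $j$, and $\tilde g^j\le1/2$ wherever $x^j>0$, by Lemma 11. Since $x^j\le1$,

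$$s\sum_j(1-\tilde g^j)b^j\ge w/2.$$

If $p=0$, then (5) gives $\Phi_s(b)\ge w/2>N'/12$.

If $p>0$, the played days of $\beta$ share the ratio $r=w/(y\cdot x)\le w/p$. Moreover $s\sum_j(g^j-\tilde g^j)b^j=pr$. So (5) gives

$$\Phi_s(b)\ge p\,\varphi(r)-pr+\frac w2=\frac w2-p(1+\log r).$$

Using $1+\log r\le r/4+\log4$, we conclude that

$$\Phi_s(b)\ge\frac w4-p\log4\ge N'\Big(\frac1{24}-\frac{\log4}{100}\Big)>\frac{N'}{40}.\qquad\square$$

### 5.3 Completing the example

Times with $t>3s$ remain. To separate them we add stocks that pay nothing. The share held in these stocks shrinks as time passes, and so serves as a clock.

**Proof (of Theorem 6).** Since $C=O(\log B)$, we can choose $B$, depending only on $\delta$, with $B\ge(B(C+1))^{1-\delta/2}$. Set

$$A=B+36,\qquad n_0=\lceil A\log T\rceil,\qquad N=\lceil80\,n_0\log(T+1)\rceil.$$

Let $D$ be the largest integer with $T_D\le T$, and let $n_1=BD$. Then $D\le\log T$, so $n_0-n_1\ge36\log T$. Since $T_{D+1}>T$ and $N=O(\log^2T)$, the number of blocks satisfies

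$$L\ge B^D\ge\big(T/(BN)\big)^{1-\delta/2}\ge T^{1-\delta}$$

for large $T$.

Given $n\ge n_0$, the market is $\mathcal M_D$ with $n-n_1$ extra stocks of price relative 0, followed by $T-T_D$ neutral days. Neutral days do not change $\rho_t$, so it is enough to consider $s<t\le T_D$.

Write a portfolio as $((1-\theta)b',\theta b'')$, where $b'$ is a portfolio on the stocks of $\mathcal M_D$ and $b''$ is one on the extra stocks. Under $\mu$, the three parts are independent, $b'$ and $b''$ are uniform, and $\theta\sim\mathrm{Beta}(n-n_1,n_1)$. The wealth after $t$ days is $(1-\theta)^tP_t(b')$. So the parts remain independent under $\rho_t$, with $\theta\sim\mathrm{Beta}(n-n_1,n_1+t)$.

The affinity of product distributions is the product of the affinities. Evaluating the Beta integrals gives

$$\alpha(s,t)=\alpha'(s,t)\prod_{i=n_1}^{n-1}\frac{2\sqrt{(s+i)(t+i)}}{(s+i)+(t+i)}, \tag{7}$$

where $\alpha'$ is the affinity for $\mathcal M_D$ alone. Every factor in (7) is at most 1. Now suppose that days $s+1,\dots,t$ include a block.

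If $t\ge2s+n_0$, then $t+i\ge2(s+i)$ for every $i<n_0$. Each such factor in (7) is at most $\sqrt{8/9}$, so

$$\alpha(s,t)\le(8/9)^{18\log T}<T^{-2}.$$

If $t<2s+n_0$, then $t-s\ge N\ge2n_0$ forces $s>n_0$, and hence $t<3s$. By (1), the density of $b'$ at time $t$ is at most $(T+1)^{n_1-1}e^{-\Phi_t(b')}$ with respect to the uniform distribution. The same holds at time $s$. Lemma 12 gives

$$\alpha(s,t)\le\alpha'(s,t)\le(T+1)^{n_1-1}e^{-N/80}<T^{-2}.\qquad\square$$

Both final inequalities are strict, and the affinities depend continuously on the market. The zero price relatives can therefore be replaced by sufficiently small positive numbers.

## 6. Practical considerations

The example uses a growing number of stocks and extreme differences between price relatives. Both features are needed.

**Theorem 13.** *For every market and every $\gamma>1$,*

$$V\le1602\,n^2\gamma^2\log(T+1)\,\Big(2+\frac{\log(n+T)}{\log\gamma}\Big)^n.$$

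*If each day's price relatives are within a factor $\gamma$ of one another, the last factor can be omitted.*

**Proof.** Let $\Sigma_t$ be the covariance matrix of $\rho_t$, and let

$$J_t=\operatorname{diag}(u_t)^{-2}+\sum_{\tau\le t}\frac{x_\tau x_\tau^\top}{(u_t\cdot x_\tau)^2}.$$

The trace of $J_t\Sigma_t$ is a sum of relative variances under $\rho_t$. Bound those of the coordinates by (F3) and the others by Lemma 7(b). Then (F4) gives

$$\operatorname{tr}(J_t\Sigma_t)\le n+800\big(\log P_t(u_t)-\mathrm E_{\rho_t}[\log P_t]\big)\le801n.$$

Hence $\Sigma_t\preceq801n\,J_t^{-1}$, and

$$v_{t+1}\le801n\,\frac{x_{t+1}^\top J_t^{-1}x_{t+1}}{(u_t\cdot x_{t+1})^2}. \tag{8}$$

We sum this by the standard determinant argument (see [6]). Given at most $T$ vectors $z_i\in[0,1]^n$, let $G_i=I+\sum_{i'\le i}z_{i'}z_{i'}^\top$. Then $\det G_i/\det G_{i-1}=1+z_i^\top G_{i-1}^{-1}z_i$ and $\det G_i\le(T+1)^n$. Therefore

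$$\sum_i\min\{1,\ z_i^\top G_{i-1}^{-1}z_i\}\le2n\log(T+1). \tag{9}$$

Every coordinate of $u_t$ is at least $1/(n+T)$ [9, Corollary 6]. Round each coordinate down to an integer power of $\gamma$. At most $(2+\log(n+T)/\log\gamma)^n$ rounded vectors occur.

Fix one of them, $r$, and list in order the days $t$ for which $u_{t-1}$ rounds to $r$. For the $i$th such day, let $z_i^j=r^jx_t^j/(r\cdot x_t)$. Since $r\le u_{t-1}\le\gamma r$ in every coordinate,

$$\operatorname{diag}(r)\,J_{t-1}\operatorname{diag}(r)\succeq\gamma^{-2}G_{i-1},\qquad u_{t-1}\cdot x_t\ge r\cdot x_t.$$

Together with (8) and $v_t\le1$, this gives $v_t\le801n\gamma^2\min\{1,z_i^\top G_{i-1}^{-1}z_i\}$. Apply (9) and sum over $r$.

For the second statement, scale each $x_t$ to have largest coordinate 1, and take $z_t=x_t$. Then $J_{t-1}\succeq G_{t-1}$ and $u_{t-1}\cdot x_t\ge1/\gamma$, so one application of (9) suffices. □

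Taking $\gamma$ to be an arbitrarily small fixed power of $T$ shows that $V\le T^{o(1)}$ when $n=o(\log T)$. With Theorems 3 and 8, this locates a threshold. For fixed $\epsilon$ and $\eta$, the worst-case daily sample size is $T^{o(1)}$ if $n/\log T\to0$, and $T^{1-o(1)}$ if $n/\log T\to\infty$.

On fixed markets whose daily price relatives stay within a constant factor of one another, $O(n^2\log T\log(1/\eta)/\epsilon^2)$ samples a day suffice. The constants in our example are also very large. It limits what can be proved for all markets and is not meant as a model of real prices.

## 7. Conclusions

With exact samples, the cubic dependence on $T$ in the daily sample size of Kalai and Vempala can be lowered to linear. No smaller exponent is possible, even with $O(\log T)$ stocks and even if samples are reused on a schedule that knows the market. Against a market that sees the day's portfolio, the exponent for fresh daily samples is exactly two.

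We have not determined the exponent when $n=c\log T$ for a given constant $c$. Our lower bounds also leave open methods that look at their samples to decide when to redraw, or that combine samples by something other than averaging. The market of Theorem 6 is a natural test for such methods, since on it $\rho_t$ moves to an almost disjoint distribution $T^{1-\delta}$ times.
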